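# Coding Networks on Which Iterative Belief Propagation Is Zero-Complete and Confidently Wrong

Claude

*Autonomous unpublished manuscript*

## Abstract

Dechter and Mateescu proved that the zero beliefs of iterative belief propagation (IBP) are correct. They hypothesized that near-zero beliefs are usually correct too, provided the underlying constraints are easy for arc-consistency. The paper shows that this can fail completely on coding networks, with evidence drawn from the model itself. For every rate $R\in(0,1)$ we construct networks, with exponentially many parity checks, on which IBP finds every true zero. With high probability, IBP under the standard parallel schedule decodes every bit correctly on any erasure channel of capacity above $R$. On any noisy binary symmetric or Gaussian channel of capacity above $R$, it decodes every bit wrongly, with confidence tending to one, although the exact posterior concentrates on the transmitted word. This is impossible at rates above capacity. We also give networks of linear size on which IBP is confidently wrong about all but an arbitrarily small fraction of the bits.

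## 1 INTRODUCTION AND MOTIVATION

The paper constructs coding networks on which iterative belief propagation infers all the true zeros and yet, on typical noisy evidence, gives a vanishing belief to the true value of every bit. The construction uses redundant parity checks whose combined effect is to reverse the messages of other checks.

IBP applies the poly-tree algorithm of [Pearl1988] repeatedly to a network with loops. [Dechter and Mateescu2003] showed that its zero beliefs are those found by arc-consistency on the *flat network*, the constraint network that keeps only the supports of the probability tables. These zeros are therefore sound. On experimental grounds they hypothesized that a near-zero belief is likely to be correct when the flat network is easy for arc-consistency, and they proposed this as the reason for IBP's success in decoding. They also gave an example in which the belief of a certain value tends to zero, but arc-consistency is incomplete on that example. The experimental study was continued in [Dechter et al.2010].

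Loops are known to cause overconfidence, although on a single loop of binary variables the decisions remain those of exact inference [Weiss2000]. The closest work to ours concerns redundant parity checks. On the erasure channel they can only help, and enough of them make iterative decoding optimal [Schwartz and Vardy2006, Hollmann and Tolhuizen2007]. On binary symmetric and Gaussian channels, most codes keep pseudocodewords of bounded pseudoweight however many checks are added [Zumbrägel et al.2012]. Simulations show that IBP can do somewhat better with a subset of the minimum-weight checks than with all of them [Santi et al.2018]. These results indicate that iterative decoding can be suboptimal. We know of no earlier codes for which the bit error rate of IBP, run with the correct channel model, was shown to tend to one.

Our main result gives, for each rate $R$, codes of linear minimum distance, each with two exponentially large sets of checks $\mathcal H^+\subset\mathcal H^-$. IBP is zero-complete on both. Take any noisy binary symmetric or Gaussian channel of capacity above $R$, and the standard schedule. With high probability, IBP is right about every bit on $\mathcal H^+$ and wrong about every bit on $\mathcal H^-$. In both cases its beliefs are extreme from the first round on. The two networks have the same posterior and the same inferred zeros, so neither these zeros nor the extremeness of the beliefs can distinguish perfect decoding from its opposite.

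Section 2 gives background, and section 3 builds the networks and proves zero-completeness. Section 4 proves the main theorem, its optimality and a bounded-degree version. Section 5 treats low-rate codes in the three-parent format of Dechter and Mateescu's experiments, and section 6 concludes.

## 2 PRELIMINARIES AND BACKGROUND

**Codes.** Bits take values in $\{+1,-1\}$. For a vector $u$ and a set $h$ of coordinates, write $u^h=\prod_{j\in h}u_j$. A word $x$ satisfies the *check* $h$ if $x^h=1$. A *linear code* $C$ is the set of solutions of a set of checks, and $C^\perp$ is the set of all checks that its words satisfy. A code of length $n$ with $2^k$ words has *rate* $k/n$. The *weight* of a word is its number of entries $-1$.

**Channels.** A channel $W(y|x)$ acts independently on each bit. It is *symmetric* if $W(y|{-1})=W(\bar y|{+1})$ for an involution $y\mapsto\bar y$. For an output $y$ let
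$$L=\ln\frac{W(y|{+1})}{W(y|{-1})},\qquad t=\tanh(L/2).$$
Expectations refer to the input $+1$. We use two standard facts about symmetric channels [Richardson and Urbanke2008]. The capacity is $I=E\log_2(1+t)$, and for $a>0$,
$$P(t=a\mid |t|=a)=(1+a)/2. \tag{1}$$

**DEFINITION 2.1 (soft channel)** *A symmetric channel is soft if $I>0$ and $E|L|<\infty$.*

Binary symmetric channels with crossover probability in $(0,1/2)$ are soft, as are Gaussian channels with positive variance. Erasure channels are not. For a soft channel $|t|<1$ almost surely, and (1) gives
$$\mu:=Et=Et^2,\qquad \nu:=E|t|^3<\mu<1.$$
Moreover, the largest of $O(n)$ independent copies of $|L|$ is $o(n)$ in probability, because $nP(|L|>\epsilon n)\to0$ for each $\epsilon>0$. We write *w.h.p.* for "with probability tending to 1 as $n\to\infty$, the channel being fixed".

**Coding networks.** A set $\mathcal H$ of checks, each on at least two bits, defines a belief network $\mathcal B(\mathcal H)$. Each bit $X_j$ is a uniform root with a channel output $Y_j$ as a child. Each check $h$ is a bi-valued child of its bits, which equals 1 exactly when $h$ is satisfied and is observed to be 1. We draw the outputs from the network's own distribution given these observations. In other words, a uniform codeword is sent through the channel.

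**IBP.** We use Pearl's algorithm, starting from uniform messages. An iteration sends parent-to-child messages in topological order and then child-to-parent messages in reverse order. On $\mathcal B(\mathcal H)$ the first iteration only delivers $L_j$ to $X_j$. The later iterations, which we call *rounds* $s=1,2,\dots$, form the standard parallel sum-product decoder. In log-odds, $\lambda^{(1)}_{j\to h}=L_j$ and
$$m^{(s)}_{h\to j}=2\operatorname{artanh}\prod_{i\in h-j}\tanh\frac{\lambda^{(s)}_{i\to h}}2,\qquad B_j^{(s)}=L_j+\sum_{h\ni j}m^{(s)}_{h\to j},\qquad \lambda^{(s+1)}_{j\to h}=B^{(s)}_j-m^{(s)}_{h\to j}. \tag{2}$$
The belief of $X_j=x$ in round $s$ is $1/(1+e^{-xB_j^{(s)}})$.

Multiplying each $L_j$ by $x_j$, for a codeword $x$, multiplies all messages at bit $j$ by $x_j$. In analyzing IBP we may therefore assume that the all-plus word $\mathbf 1$ was sent, so that the $t_j$ are independent copies of $t$.

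**Zero beliefs.** We use the following result.

**THEOREM 2.1** [Dechter and Mateescu2003, Section 4] *The values to which IBP eventually gives belief zero are exactly those that arc-consistency removes from the flat network. Each of them has posterior probability zero.*

**DEFINITION 2.2 (zero-complete)** *IBP is zero-complete on $\mathcal B(\mathcal H)$ if, for every channel and all consistent evidence on any of the bits and outputs, it eventually gives belief zero to every value of a bit that has posterior probability zero.*

## 3 TWO NETWORKS FOR ONE CODE

We begin with the reason that valid checks can vote against a valid check.

**Example 3.1** *Let $h,g_1,\dots,g_K$ be disjoint checks and let $y$ be a word of signs. The union of $h$ with any non-empty collection of the $g_i$ is again a check. The parities of $y$ on these $2^K-1$ checks add up to*
$$y^h\Big(\prod_{i}(1+y^{g_i})-1\Big).$$
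*As soon as noise violates one $g_i$, this equals $-y^h$.*

IBP weights checks by their reliabilities and combines them non-linearly, so we need a more robust form of this cancellation. We will apply it to a code that IBP would otherwise decode correctly.

**Proposition 1** *For $n\ge2$ and $1\le k\le n$ there is a linear code $C$ of length $n$ with $2^k$ words that contains $-\mathbf 1$ and whose number $A_w$ of words of weight $w$ satisfies*
$$A_w\le n2^{k-n}\binom nw\qquad(0<w<n). \tag{3}$$

**Proof.** Choose $C$ uniformly among the linear codes of this size that contain $-\mathbf 1$. A non-constant word lies in $C$ with probability $(2^k-2)/(2^n-2)\le2^{k-n}$. By Markov's inequality each of the $n-1$ conditions fails with probability at most $1/n$. □

Fix $R\in(0,1)$ and take such a code with $k=\lceil Rn\rceil$. All checks in $C^\perp$ have even size, since $-\mathbf 1\in C$.

Let $\ell$ be the least odd integer that is at least $3+\sqrt{\ln n}$, let $K=\lceil\sqrt n\rceil$, and let $N=6\ell K=o(n)$. The code $\tilde C$ is obtained by appending $N$ *copies* of bit 1 to each word of $C$. Its rate tends to $R$. By (3), $A_w<1$ for $0<w\le\alpha n$ when $\alpha>0$ is a small constant and $n$ is large, so its minimum distance is linear in $n$.

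Divide the copies into three *groups*, each consisting of $K$ *cells* of $2\ell$ bits. Associate a real variable $z_j$ with each copy. For a cell whose variables are $z_1,\dots,z_{2\ell}$, put
$$V=z_1\cdots z_\ell\,(z_{\ell+1}+\dots+z_{2\ell}).$$
For a group $a\in\{1,2,3\}$, let $P_a$ be the product of $1+V$ over its cells, and let $S_a$ be the sum of $z_iz_j$ over its unordered pairs of distinct bits. With $S=S_1+S_2+S_3$, define
$$\Lambda^+=1+S,\qquad \Lambda^-=1+S+\sum_{a\ne b}S_a(P_b-1)=1-S+\sum_{a\neq b}S_aP_b, \tag{4}$$
where the sums are over the six ordered pairs of groups.

Both polynomials are multilinear, and all their monomials have even degree. A monomial of $S_a(P_b-1)$ has two variables in group $a$, at least four in group $b$, and none in the third group. Hence no monomial occurs twice, and
$$\Lambda^\pm(z)=\sum_{g\in\mathcal G^\pm}z^g$$
for families $\mathcal G^+\subset\mathcal G^-$ of even sets of copies, both containing $\emptyset$.

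**DEFINITION 3.1 (the two sets of checks)** *For $\sigma\in\{+,-\}$, the set $\mathcal H^\sigma$ consists of all pairs among bit 1 and its copies, together with all sets $h\cup g$ with $h\in C^\perp\setminus\{\emptyset\}$ and $g\in\mathcal G^\sigma$.*

Every word of $\tilde C$ satisfies these checks, because each $g$ is an even set of equal bits. Conversely, the pairs and the checks with $g=\emptyset$ already define $\tilde C$. So both sets define $\tilde C$. Every bit is transmitted, no check is repeated, and the construction does not depend on the channel.

**Proposition 2** *IBP is zero-complete on $\mathcal B(\mathcal H^+)$ and on $\mathcal B(\mathcal H^-)$. On an erasure channel of capacity $I>R$ it recovers all the bits w.h.p.*

**Proof.** This is the standard argument for the set of all dual checks. Let $U$ be the set of bits fixed by their own evidence. The posterior is positive exactly on the codewords that agree with the evidence on $U$. If $U$ contains bit 1 or a copy, the pair checks fix all of these bits, and we add them to $U$.

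By linear algebra, a bit $j\le n$ outside $U$ is determined exactly when some $h\in C^\perp$ has $j\in h\subseteq U\cup\{j\}$. This check is present, so arc-consistency fixes $j$. A copy is determined exactly when bit 1 is, and a pair check then fixes it. Theorem 2.1 gives zero-completeness.

On the erasure channel, w.h.p. the number $e$ of erasures among the first $n$ bits is at most $(1-(I+R)/2)n$. Given such an $e$, the expected number of other codewords consistent with the output is at most
$$\sum_{w=1}^eA_w\binom ew\Big/\binom nw\le n2^{k-n+e}\to0.$$
So w.h.p. every bit is determined, and zero-completeness applies. □

## 4 THE NEAR-ZERO BELIEFS OF IBP

In sections 4.1 and 4.2 the channel is soft with $I>R$, the word $\mathbf 1$ is sent, and $n$ is large. We write $t=(t_1,\dots,t_n)$ for the first $n$ bits and set $z_j=t_j$ for the copies. Let $L^*$ be the largest $|L_j|$ over all $n+N$ bits.

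### 4.1 THE COPIES DETERMINE A SIGN

The products $P_a$ have large expectation but are typically very close to zero. The same happens to the wealth of a gambler who stakes too much on favorable bets [Kelly1956].

**Proposition 3** *W.h.p., $\sigma\Lambda^\sigma(z)\ge1$ and $\sigma\,\partial_j\Lambda^\sigma(z)\ge1$ for both signs $\sigma$ and every copy $j$.*

**Proof.** A group has $q=2\ell K$ bits, and w.h.p. the sum $Z_a$ of its variables is at least $\mu q/2$. Then $S_a\ge(Z_a^2-q)/2$, and $\partial_jS\ge Z_a-1$ for $j$ in group $a$. Both bounds tend to infinity. By (4), it remains to show that $\sum_{a\ne b}S_aP_b$ and its first derivatives are w.h.p. uniformly $o(1)$.

There is an absolute constant $c_0$ such that, for all real $v$,
$$|1+v|^{1/2}\le1+v/2-v^2/8+c_0|v|^3.$$
For $|v|\le1/2$ this is Taylor's theorem, and for $|v|>1/2$ every term is $O(|v|^3)$. For one cell, independence gives
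$$EV=\mu^\ell\cdot\ell\mu,\qquad EV^2\ge\mu^\ell(\ell\mu)^2,\qquad E|V|^3\le\nu^\ell\ell^3.$$
Since $\nu<\mu$ and $\ell\to\infty$,
$$E|1+V|^{1/2}\le1-\mu^\ell\Big(\frac{(\ell\mu)^2}8-\frac{\ell\mu}2-c_0\ell^3(\nu/\mu)^\ell\Big)\le1-\mu^\ell.$$

Consider the $3K$ products obtained by deleting one factor from some $P_b$. By Markov's inequality, the probability that any of them exceeds $n^{-4}$ in absolute value is at most $3Kn^2(1-\mu^\ell)^{K-1}$. This tends to zero, because $K\ge\sqrt n$ and $\mu^\ell=n^{-o(1)}$.

Each variable lies in one cell, and $|V|,|\partial_jV|\le\ell$. So w.h.p. all $|P_b|$ and $|\partial_jP_b|$ are at most $(\ell+1)n^{-4}$. Since $|S_a|,|\partial_jS_a|\le n^2$, the claim follows. □

### 4.2 THE CHECKS OF $C$ IDENTIFY THE TRANSMITTED WORD

For $u\in[-1,1]^n$ define
$$\Phi_0(u)=\sum_{h\in C^\perp\setminus\{\emptyset\}}u^h,\qquad \Phi_i(u)=\partial_i\Phi_0(u)\quad(1\le i\le n).$$
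The average of $c^h$ over $c\in C$ is 1 if $h\in C^\perp$ and 0 otherwise. Expanding the product below therefore gives
$$1+\Phi_0(u)=2^{-k}\sum_{c\in C}\prod_{j=1}^n(1+c_ju_j). \tag{5}$$
This identity underlies the decoding rule of [Hartmann and Rudolph1976], and iterative decoders motivated by that rule were studied in [Lucas et al.1998]. Put
$$T=2^{-k}\prod_{j=1}^n(1+t_j),\qquad t^{\circ r}=(t_1^r,\dots,t_n^r).$$

**Proposition 4** *There is $\gamma>0$, depending only on $R$ and the channel, such that w.h.p.:*

*(a) $T\ge2^{5\gamma n}$;*

*(b) at $u=t$, the words $c\ne\mathbf 1$ contribute at most $2^{-\gamma n}T$ to (5);*

*(c) for every $0\le i\le n$, $\ \Phi_i(t)\ge T/3$ and $\sum_{r\ge3\text{ odd}}|\Phi_i(t^{\circ r})|\le2^{-\gamma n}T$.*

**Proof.** For $0\le a<1$ let
$$\psi(a,b)=\tfrac12\sqrt{(1+a)(1+b)}+\tfrac12\sqrt{(1-a)(1-b)}.$$
Differentiation shows that $\psi(a,b)$ is strictly increasing in $b\in[-1,a]$, and $\psi(a,a)=1$. Hence $\beta=E\psi(|t_1|,|t_1|^3)<1$. Choose $\gamma>0$ with $5\gamma<I-R$ and $\beta\le2^{-3\gamma}$. Part (a) is then the law of large numbers for $\log_2(1+t_j)$.

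Define
$$F(c,u)=2^{-k}\sum_{i=1}^n\prod_{j\ne i}(1+c_ju_j)\ge0.$$
A word $c$ contributes at most $2F(c,u)$ in absolute value to (5) and to each first derivative of (5). We bound these contributions for odd $r\le2^{\gamma n}$.

*Non-constant words.* We compare $C$ with the whole cube, as in [Shulman and Feder1999]. The expectation of $F(c,t^{\circ r})$ depends only on the weight of $c$, and the sum of $F(c,u)$ over all $2^n$ words is $n2^{n-k}$. By (3), the sum of $F(c,t^{\circ r})$ over the non-constant words of $C$ has expectation at most $n^2$. By Markov's inequality and a union bound, w.h.p. it is at most $2^{2\gamma n}\le2^{-3\gamma n}T$ for all these $r$.

*Constant words.* Let $c=\pm\mathbf 1$ with $(c,r)\ne(\mathbf 1,1)$. By (1), given $|t_j|=a$, the expectation of $\big((1+c_jt_j^r)/(1+t_j)\big)^{1/2}$ is $\psi(a,c_ja^r)$. That of $(1+t_j)^{-1/2}$ is $\psi(a,0)$. Both are at most $\psi(a,a^3)$. The square root is subadditive, so
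$$E\big(F(c,t^{\circ r})/T\big)^{1/2}\le n\beta^n.$$
Thus $F(c,t^{\circ r})>2^{-3\gamma n}T$ has probability at most $n2^{-3\gamma n/2}$. W.h.p. this happens for none of the at most $2^{\gamma n+1}$ pairs $(c,r)$.

Consequently, for each odd $r\le2^{\gamma n}$, all contributions other than that of $(c,r)=(\mathbf 1,1)$ total at most $6\cdot2^{-3\gamma n}T$. This proves (b). The excluded contribution is $T$ for $i=0$ and $T/(1+t_i)\ge T/2$ for $i\ge1$, so $\Phi_i(t)\ge T/3$. For odd $3\le r\le2^{\gamma n}$ we get $|\Phi_i(t^{\circ r})|\le7\cdot2^{-3\gamma n}T$, allowing for the constant 1 in (5).

*Large $r$.* Since $L^*=o(n)$ in probability, w.h.p. $\tau=\max_j|t_j|$ satisfies $1-\tau\ge e^{-L^*}\ge2^{-\gamma n/2}$. No $\Phi_i$ has a constant term, because non-empty checks have size at least two. Hence
$$\sum_{r>2^{\gamma n}}|\Phi_i(t^{\circ r})|\le2^n\sum_{r>2^{\gamma n}}\tau^r\le2^{n+\gamma n/2}\exp(-2^{\gamma n/2})\le1.$$
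The sum in (c) is therefore at most $7\cdot2^{-2\gamma n}T+1\le2^{-\gamma n}T$. □

### 4.3 EVERY BIT IS WRONG IN EVERY ROUND

Propositions 3 and 4 will control the first round. The next one shows that its outcome is permanent.

**Proposition 5** *Suppose there are $n'$ bits, all checks have even size, and every bit lies in at least four checks. Let $\sigma$ be a sign and $M\ge L^*+3\ln n'$. If all $\sigma\lambda^{(s)}_{j\to h}\ge M$, then all $\sigma B_j^{(s)}$ and all $\sigma\lambda^{(s+1)}_{j\to h}$ are at least $2M$.*

**Proof.** A check message has an odd number of inputs, so its sign is $\sigma$. For $a,b>0$, the number $m=2\operatorname{artanh}(\tanh\frac a2\tanh\frac b2)$ satisfies
$$e^{-m}=\frac{e^{-a}+e^{-b}}{1+e^{-a-b}}\le e^{-a}+e^{-b}.$$
By induction on the number of inputs, every check message has magnitude at least $M-\ln n'$. Each quantity in the conclusion is then at least $3(M-\ln n')-L^*\ge2M$. □

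**THEOREM 4.1** *Let $R\in(0,1)$, and let $\mathcal H^+\subset\mathcal H^-$ be the sets of checks of Definition 3.1, on both of which IBP is zero-complete. For every soft channel of capacity $I>R$ there is $\gamma>0$ such that the following hold w.h.p., where $x$ is the transmitted word.*

1. *The exact posterior probability of $x$ is at least $1-2^{-\gamma n}$.*
2. *On $\mathcal B(\mathcal H^+)$, for every bit $j$ and every round $s\ge1$, the belief of $-x_j$ is at most $\exp(-2^{\gamma n+s})$.*
3. *On $\mathcal B(\mathcal H^-)$, for every bit $j$ and every round $s\ge1$, the belief of $x_j$ is at most $\exp(-2^{\gamma n+s})$.*

**Proof.** Take $x=\mathbf 1$. W.h.p. the conclusions of Propositions 3 and 4 hold, $L^*\le n$, and the $L_j$ of the copies have positive sum. Assume all of this.

The posterior of $c\in\tilde C$ is proportional to $\prod_j(1+c_jt_j)$ over all $n+N$ bits. The factor coming from the copies is larger for $c_1=+1$ than for $c_1=-1$. So Proposition 4(b) gives part 1.

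Now run IBP on $\mathcal H^\sigma$ and expand $\operatorname{artanh}v=\sum_{r\text{ odd}}v^r/r$. In round 1, the messages from the checks $h\cup g$ add up to
$$2\sum_{r\text{ odd}}\frac1r\,\Phi_j(t^{\circ r})\,\Lambda^\sigma(z^{\circ r})\quad\text{at a bit }j\le n,$$
$$2\sum_{r\text{ odd}}\frac1r\,\Phi_0(t^{\circ r})\,(\partial_j\Lambda^\sigma)(z^{\circ r})\quad\text{at a copy }j.$$
In both sums the term $r=1$ has sign $\sigma$ and magnitude at least $2T/3$. On $[-1,1]^N$, both $|\Lambda^\sigma|$ and $|\partial_j\Lambda^\sigma|$ are at most $2^N$. The other terms therefore total at most $2^{N+1-\gamma n}T=o(T)$.

To obtain $B^{(1)}_j$ we add $L_j$ and at most $N$ messages from the pairs among bit 1 and its copies. To obtain an outgoing message of round 2 we then subtract one incoming message. Each of these quantities has magnitude at most $L^*\le n$. Hence all $\sigma B_j^{(1)}$ and all $\sigma\lambda^{(2)}_{j\to h}$ are at least $T/2\ge2^{\gamma n+1}$.

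All checks have even size. A copy lies in $N$ pairs. A bit $j\le n$ lies in some $h\in C^\perp$, since $\Phi_j(t)>0$, and hence in at least $|\mathcal G^+|\ge4$ checks. Proposition 5 now gives $\sigma B_j^{(s)}\ge2^{\gamma n+s}$ for all $s$, by induction. This proves parts 2 and 3. □

Thus on $\mathcal H^-$ IBP converges to $-x$. This word satisfies every check, so the usual stopping test accepts it after one round. It is also the *least* likely codeword, because the log-likelihood is affine in the word and $x$ is the most likely one.

The networks above have exponentially many checks. Giving up a small fraction of the bits removes this cost.

**Corollary 1** *Fix a soft channel, a rate $0<R<I$ and $\delta\in(0,1)$. There are a constant $\Delta$ and arbitrarily large coding networks of rate at least $R$, with at most $\Delta$ bits per check and $\Delta$ checks per bit, on which IBP is zero-complete and the following holds w.h.p. For at least a fraction $1-\delta$ of the bits, the transmitted value has posterior at least $1-\delta$, while its belief is at most $\delta$ in every round and tends to zero.*

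**Proof.** Apply Theorem 4.1 with a rate strictly between $R$ and $I$. Fix $n$ so large that the rate exceeds $R$, the failure probability is at most $\delta/2$, and $2^{-\gamma n}$ and $\exp(-2^{\gamma n})$ are at most $\delta$. Take many disjoint copies of $\mathcal B(\mathcal H^-)$. They behave independently, so the law of large numbers applies. □

### 4.4 THE CONDITIONS ARE NECESSARY

**Proposition 6** *Fix a symmetric channel. Suppose that for coding networks of growing length and rates tending to $R$, at some chosen rounds, the expected fraction of bits whose transmitted value has belief below $1/2$ tends to 1. Then $R\le I$, and $|L|<\infty$ almost surely.*

**Proof.** Reversing IBP's decisions gives a decoder whose average bit error probability is $o(1)$. For length $n$, Fano's inequality for each bit and concavity of the entropy give $H(X|Y)=o(n)$. The mutual information between $X$ and $Y$ is at most $nI$, so $H(X)\le nI+o(n)$ and $R\le I$.

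If $|L|=\infty$ has positive probability, a constant expected fraction of the bits are fixed by their own outputs. By Theorem 2.1, IBP gives their transmitted values belief 1. □

A symmetric channel of positive capacity with finitely many outputs is soft exactly when $|L|<\infty$. For such channels, Theorem 4.1 and Proposition 6 thus determine when the bit error rate of IBP can tend to one, apart from the boundary $R=I$. It can do so precisely when the rate is below capacity and no output creates an exact zero.

## 5 CODES WITH THREE PARENTS PER PARITY BIT

The coding experiments of Dechter and Mateescu use parity bits with three parents. In a *three-parent network*, the information bits are uniform roots, each parity bit is the product of three distinct information bits, and all bits are transmitted. We allow different parity bits to have the same parents. Outputs of a soft channel leave both values of every bit possible, so there is no zero for arc-consistency to miss.

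IBP is again (2), where each parity bit $p$ forms one check with its parents. If these are $a,b,v$, then
$$m_{p\to v}=2\operatorname{artanh}\Big(t_p\tanh\frac{\lambda_{a\to p}}2\tanh\frac{\lambda_{b\to p}}2\Big),\qquad |m_{p\to v}|\le|L_p|.$$

**THEOREM 5.1** *Fix a soft channel with $P(L=0)=0$, such as a Gaussian channel, and $\delta\in(0,1)$. There are constants $R>0$ and $s_0$, and arbitrarily large three-parent networks of rate at least $R$, for which the following holds with probability at least $1-\delta$. For at least a fraction $1-\delta$ of the information bits, the transmitted value has posterior at least $1-\delta$ and belief at most $\delta$ in every round $s\ge s_0$.*

**Proof.** A *bundle* is a set of parity bits with the same parents. Let $f(\xi)=E[2\operatorname{artanh}(t\xi)]$. By (1), $f$ is odd and strictly increasing on $[-1,1]$. In particular $D:=EL=f(1)>0$. Until the last step of the proof we assume that $\mathbf 1$ is sent.

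*The circuit.* We use two kinds of information bits, and give each such bit $v$ a random sign $\chi(v)$.

- A *latch* $a$ has two private information bits $b,b'$ and owns a bundle on $\{a,b,b'\}$. Its sign is that of $t_bt_{b'}$, which has mean $\theta=(E|t|)^2\in(0,1)$.
- A *gate* $v$ has an odd number of input pairs $(a_i,b_i)$ of earlier latches or gates. It owns a bundle on each $\{a_i,b_i,v\}$. Its sign is the majority of the $\chi(a_i)\chi(b_i)$.

Choose $d$ with $\theta'=\theta^{2^d}\le1/3$. A complete binary tree of one-pair gates over $2^d$ latches has a root sign of mean $\theta'$. Take three disjoint such trees, and a gate whose inputs are the three pairs of their roots. Call this a *contrary gate*. Its sign is $+1$ exactly when the three roots agree, which has probability $(1+3\theta'^2)/4\le1/3$.

Let $Z$ be a gate with $J$ pairs, each consisting of a fresh contrary gate and a fresh latch. Let $Z'$ be a gate with $J$ pairs of fresh latches. The products entering $Z$ are independent with mean at most $-\theta/3$, and those entering $Z'$ are independent with mean $\theta^2$. Fix an odd $J$ so that $\chi(Z)\chi(Z')=-1$ with probability at least $1-\delta/4$.

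Finally add $n$ information bits, the *targets*. Each target $u$ has a bundle of size $w$ on $\{Z,Z',u\}$. Since $D>0$, we can fix $w$ so that, with sums over this bundle,
$$P\Big(\sum_pL_p\le0\Big)\le\frac{\delta^3}{64},\qquad P\Big(L_u-\sum_pL_p>\ln\delta-1\Big)\le\frac\delta4. \tag{6}$$

*Bundle sizes.* The number of latches and gates does not depend on $n$. Fix $\kappa\in(0,1)$ so that, with probability at least $1-\delta/4$, all latches and their private bits have $|t|\ge\kappa$. Put $\varphi=f(\kappa^2)\in(0,D]$.

Each bundle owned by a latch or gate $v$ gets size $\rho_vn$. The *load* of $v$ is the set of its parity children in bundles that it does not own. Choose the positive integers $\rho_v$ in reverse order of construction, so that $E|L|$ times the size of the load is at most $\varphi\rho_vn/4$. They do not depend on $n$, so the rate is bounded below. W.h.p. the sum of $|L_p|$ over the load of each $v$ is at most $\varphi\rho_vn/3$. This bounds the total message from the load in every round.

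*IBP follows the circuit.* Assume that $\chi(Z)\chi(Z')=-1$ and that the event defining $\kappa$ holds. Call a message *large* if its magnitude is at least $\sqrt n$. If two parents send $p$ large messages of signs $\alpha,\alpha'$, its message to the third differs from $\alpha\alpha'L_p$ by at most
$$\eta_p=|L_p|-2\operatorname{artanh}\big(|t_p|\tanh^2(\sqrt n/2)\big).$$
By dominated convergence $E\eta_p\to0$. So whenever two parents of a bundle of size $\rho n$ send it only large messages, of signs $\alpha$ and $\alpha'$, its total message to the third is
$$(\alpha\alpha'D+o(1))\rho n. \tag{7}$$
The error is bounded by a quantity that does not depend on the round and tends to zero in probability. A bit's own $L$ and any single incoming message are $o(n)$ in the same sense.

In round 1, the bundle of a latch $a$ sends it $(f(t_bt_{b'})+o(1))\rho_an$, and likewise for $b$ and $b'$. This outweighs the load. So in round 2 the bits $a,b,b'$ send large messages with the signs of $t_bt_{b'}$, $t_at_{b'}$ and $t_at_b$. Each of these signs is the product of the other two, so by (7) the same holds in all later rounds.

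Suppose the inputs of a gate $v$ send large messages with their signs $\chi$. By (7), its own bundles send it a total of sign $\chi(v)$ and magnitude at least $(D-o(1))\rho_vn$, which again outweighs the load. By induction, w.h.p. $Z$ and $Z'$ send large messages of opposite signs in every round $s\ge s_0=d+4$. In these rounds each target satisfies
$$B_u^{(s)}\le L_u-\sum_pL_p+\sum_p\eta_p.$$
The right sides are independent and identically distributed. By (6), w.h.p. at least a fraction $1-\delta/2$ of them are at most $\ln\delta$. For these targets the transmitted value has belief at most $\delta$.

*The exact posterior.* Let the transmitted word $x$ be uniform, and pick one parity bit $p(u)$ from the bundle of each target $u$. Given $x$, the products $t_ut_{p(u)}$ are independent with mean $\mu^2x_Zx_{Z'}$. So the sign of their sum is $x_Zx_{Z'}$ w.h.p. Multiplying it by the sign of $\sum_pL_p$ estimates $x_u$ with error probability at most $\delta^3/64+o(1)$, by (6).

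If $\pi$ is the posterior of $X_u=+1$, the expected posterior of the wrong value is $E[2\pi(1-\pi)]\le2E\min(\pi,1-\pi)$. This is at most twice the error probability of any estimator. By Markov's inequality, with probability at least $1-\delta/4$ the wrong value has posterior above $\delta$ for at most a fraction $\delta/4$ of the targets.

The failure probabilities add up to at most $3\delta/4+o(1)$, and so do the excluded fractions of information bits. □

## 6 CONCLUSIONS

The paper examined whether the soundness of IBP's zero beliefs extends to near-zero beliefs when arc-consistency is complete. On coding networks it does not. On every soft channel and at every rate below capacity, there are codes for which adding implied checks takes IBP from decoding every bit correctly to decoding every bit wrongly, with the same posterior and the same inferred zeros.

The results concern designed networks with many short cycles, under the standard schedule, and we have not tried to make the constants small. They are consistent with the experiments of Dechter and Mateescu. They show that an explanation of those experiments must use some further property of the networks, beyond extreme beliefs and a flat network that is easy for arc-consistency.
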